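\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dirty}{\mathrel{\widehat<}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Sorting with Positional Predictions:\\ One Algorithm for Every Monotone Error Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-augmented sorting algorithms are designed and analyzed for a chosen measure of prediction error. We show that, for positional predictions, this choice can be avoided. Call an error measure \emph{monotone} if it depends only on the directed graph of wrongly ordered pairs and never increases when mistakes are removed. We give a single randomized algorithm that, for every monotone measure, uses $\OPT+O(n)$ comparisons and $O(\OPT)$ time in expectation. Here $\OPT$ is the worst-case comparison complexity of the best algorithm that is told both the measure and the error level, and the hidden constants are absolute. The proof identifies one element-wise quantity that determines the complexity of all monotone measures up to an additive $O(n)$. We also determine the cost of not knowing the measure in two broader settings. If the measure is only required not to increase when the input is split into independent parts, the same algorithm loses a factor of $2$ up to lower-order terms, and no algorithm loses less. For monotone measures of a non-transitive dirty comparator, the optimal loss in clean comparisons is a factor of $\Theta(\log n/\log\log n)$.
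\end{abstract}

\section{Introduction}

Algorithms with predictions \citep{MV22} promise a cost that degrades gracefully with the error of a predictor. To state such a promise, one must first decide how error is measured. One may count all mistakes, the mistakes of the worst item, or the number of items responsible for them. A predictor can be excellent by one of these standards and useless by another, and the designer of an algorithm rarely knows which kind of mistakes a learned model will make.

Sorting illustrates the difficulty. For predictions of each item's position, \citet{BC23} give two algorithms with incomparable guarantees. Each has optimal comparison complexity, up to a constant factor, for its own element-wise error measure. The older literature on adaptive sorting contains many more measures, whose relations have been established one at a time. This leaves a basic question open: \emph{how much does an algorithm lose by not knowing the right error measure?}

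We answer this question for all measures that satisfy one axiom, namely that removing mistakes does not increase the error. With positional predictions, the loss is only $O(1)$ comparisons per item. One algorithm matches the leading term of the optimal comparison complexity of every such measure, whenever that complexity is superlinear, and it has asymptotically optimal running time. We then show that both the axiom and the type of prediction matter. Under a weaker axiom the loss is a factor of two, and with dirty comparisons it is unbounded.

\subsection{Preliminaries}

The input consists of $n\ge2$ distinct items $a_1,\dots,a_n$, and $p(i)$ is the rank of $a_i$ in the true order $<$. An \emph{instance} consists of a true order and a prediction. Algorithms may be randomized, but must output the correct order on every instance. Time is measured on a word RAM with $\Theta(\log n)$-bit words and unit-cost comparisons. Logarithms are to base $2$.

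\paragraph{Positional Predictions.}
The algorithm receives predicted positions $\hat p\colon[n]\to[n]$. The \emph{error graph} is the directed graph on $[n]$ with an arc $i\to j$ whenever $\hat p(i)\le\hat p(j)$ but $a_j<a_i$. The in-degree and out-degree of $i$ are the one-sided errors $\eta_i^l$ and $\eta_i^r$ of \citet{BC23}. Their displacement error is $\eta_i^\Delta=|\hat p(i)-p(i)|$.

Bucket sorting by $\hat p$ takes $O(n)$ time, and breaking ties can only delete arcs. We therefore assume $\hat p(i)=i$ and identify an instance with the permutation $\pi=p$. Its error graph $G(\pi)$ has one arc for each inversion. Our results on monotone measures carry over to predictions with ties by this reduction.

\paragraph{Dirty Comparisons.}
Here the prediction is an arbitrary tournament $\dirty$ on the items, and the error graph has an arc $i\to j$ whenever $a_i\dirty a_j$ but $a_j<a_i$. In this setting we count only \emph{clean} comparisons, that is, queries to $<$.

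\paragraph{Error Measures.}
An \emph{error measure} is any real-valued function $M$ on instances. Let $G(I)$ be the error graph of an instance $I$. We write $G'\preceq G$ if $G'$ can be obtained from $G$ by deleting arcs and renaming vertices.

\begin{defn}
A measure $M$ is \emph{monotone} if $G(I')\preceq G(I)$ implies $M(I')\le M(I)$.
\end{defn}

Examples are the number of inversions, the number of items whose removal leaves no mistake, the length of the longest decreasing subsequence, the treewidth of the error graph, and $\sum_i f(\eta_i^l,\eta_i^r)$ for any nondecreasing $f$. Any nondecreasing function of monotone measures is monotone. The most specific examples are the measures $M_G$, defined for each directed graph $G$ by $M_G(I)=0$ if $G(I)\preceq G$ and $M_G(I)=1$ otherwise.

For positional predictions we also consider a weaker axiom. For $P\subseteq[n]$, let $\pi[P]$ be the permutation of $[|P|]$ formed by the items in $P$. The direct sum $\sigma\oplus\tau$ places all items of $\sigma$ before all items of $\tau$, in both the predicted and the true order. A \emph{splitting} of $\pi$ is a permutation $\pi[P_1]\oplus\dots\oplus\pi[P_k]$, where $P_1,\dots,P_k$ is a partition of $[n]$. It keeps the mistakes inside each part and removes all others.

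\begin{defn}
A measure $M$ on permutations is \emph{split-monotone} if $M(\sigma)\le M(\pi)$ whenever $\sigma$ is a splitting of $\pi$.
\end{defn}

Every monotone measure is split-monotone. The number of occurrences of a fixed pattern that is not a direct sum is also split-monotone, but it need not be monotone, as the pattern $231$ shows.

\paragraph{The Benchmark.}
Fix one of the two prediction settings. For an instance $I$ with $n$ items, define
\[
\OPT_M(I):=\inf_{\mathcal A}\ \max_{I'\colon M(I')\le M(I)}\ \E[\text{number of comparisons of $\mathcal A$ on $I'$}],
\]
where $I'$ ranges over instances with $n$ items. The algorithm $\mathcal A$ may be tailored to $M$ and to the value $M(I)$, and its computation is free.

Let $B_M(I)$ be the maximum, over all predictions, of the number of true orders giving error at most $M(I)$. Then
\begin{equation}\label{eq:opt}
\max\{n-1,\ \log B_M(I)\}\ \le\ \OPT_M(I)\ \le\ \log B_M(I)+3n.
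\end{equation}
For the lower bound, certifying an order takes $n-1$ comparisons. Moreover, for a fixed prediction, every algorithm makes at least $\log|\Gamma|$ expected comparisons on average over any set $\Gamma$ of orders. The upper bound follows from a theorem of \citet{Fre76}: for every set $\Gamma$ of orders, some comparison tree of depth at most $\log|\Gamma|+2n$ identifies each member of $\Gamma$. We verify its answer with $n-1$ more comparisons, and sort from scratch if it is wrong.

\subsection{Main Results}

Our algorithm, \emph{Isolation Sort}, receives only the items and the prediction. All hidden constants in this paper are absolute.

\begin{thm}\label{thm:main}
For every monotone measure $M$ and every positional instance $\pi$, Isolation Sort uses at most $\OPT_M(\pi)+O(n)$ comparisons and $O(\OPT_M(\pi))$ time in expectation.
\end{thm}

Taking $M=M_{G(\pi)}$, the competitor may even be given the entire unlabeled error graph as an upper bound on the mistakes.

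The proof rests on a new element-wise quantity. Plot item $i$ at the point $z_i=(i,\pi(i))$, and let $\|\cdot\|$ be the maximum norm. Let $N_i(t)$ be the number of $j\in[n]$, including $i$, with $\|z_j-z_i\|<t$. We define the \emph{isolation} of item $i$ and the \emph{total isolation} by
\[
r_i:=\max_{t\in[n]}\frac{t}{N_i(t)^4}\qquad\text{and}\qquad\Lambda(\pi):=2\sum_{i=1}^n\log r_i .
\]
Since $N_i(1)=1$, we have $r_i\ge1$. Roughly, $r_i$ is the distance from $z_i$ to its nearest neighbor, except that a small remote cluster still counts as isolated. An item can thus be badly mispredicted and still be cheap, provided that other items are mispredicted in the same way.

\begin{thm}\label{thm:isolation}
Let $\pi$ be a permutation of $[n]$.
\begin{enumerate}
\item[(a)] Isolation Sort uses at most $\Lambda(\pi)+O(n)$ comparisons and $O(\Lambda(\pi)+n)$ time on $\pi$ in expectation.
\item[(b)] At least $2^{\Lambda(\pi)-15n}$ permutations $\sigma$ satisfy $G(\sigma)\preceq G(\pi)$.
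\end{enumerate}
Consequently, for every monotone $M$, we have $\OPT_M(\pi)=\max_\sigma\Lambda(\sigma)\pm O(n)$, where $\sigma$ ranges over the permutations of $[n]$ with $M(\sigma)\le M(\pi)$.
\end{thm}

\citet{BC23} ask whether the comparison bound of their Double-Hoover Sort can be achieved as a running time. Applying Theorem~\ref{thm:main} to a single measure gives a positive answer, and combines their two positional bounds item by item.

\begin{cor}\label{cor:hoover}
For every positional prediction, possibly with ties, Isolation Sort runs in expected time $O\big(\sum_{i=1}^n\log(\min\{\eta_i^\Delta,\eta_i^l,\eta_i^r\}+2)\big)$.
\end{cor}

Under the weaker axiom, not knowing the measure costs a factor of two.

\begin{thm}\label{thm:split}
For every split-monotone measure $M$ and every permutation $\pi$, Isolation Sort uses at most
\[
2\,\OPT_M(\pi)+O\big(n\log(2+\OPT_M(\pi)/n)\big)
\]
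comparisons and $O(\OPT_M(\pi))$ time in expectation. Conversely, for every algorithm and every $n$, there are a split-monotone $M$ and a permutation $\pi$ such that $\OPT_M(\pi)\le\frac12n\log n+3n$, while the algorithm makes at least $\log n!$ expected comparisons on $\pi$.
\end{thm}

The counting bound behind this theorem also yields a new guarantee for an existing deterministic algorithm, if constant factors are ignored.

\begin{cor}\label{cor:det}
For every split-monotone $M$ and every permutation $\pi$, insertion sort with the dictionary of \citet{BCDI07} runs in time $O(\OPT_M(\pi))$.
\end{cor}

Finally, no constant-factor guarantee of this kind is possible with dirty comparisons.

\begin{thm}\label{thm:dirty}
In the dirty comparison setting, for every algorithm and all large $n$, there are a monotone $M$ and an instance $I$ on which the algorithm makes $\Omega\big(\frac{\log n}{\log\log n}\big)\cdot\OPT_M(I)$ expected clean comparisons. Conversely, one deterministic algorithm, with unrestricted computation and dirty queries, makes $O\big(\frac{\log n}{\log\log n}\big)\cdot\OPT_M(I)$ clean comparisons for every monotone $M$ and every $I$.
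\end{thm}

\subsection{Related Works}

\paragraph{Algorithms with Predictions.}
Both prediction settings, and the element-wise errors $\eta^\Delta$, $\eta^l$ and $\eta^r$, are due to \citet{BC23}. \citet{BC24} develop related guarantees for priority queues. The dependence of learning-augmented guarantees on the chosen error function is also criticized by \citet{DEGPS26}, who respond with a different model for online problems. We keep the model and quantify over the error functions.

\paragraph{Adaptive Sorting.}
Our benchmark is that of \citet{Man85}, with the constant factor retained; see \citet{EW92} for a survey. \citet{PM95} arrange measures of presortedness in a hierarchy headed by a measure called $\Reg$. The closest work to ours is by \citet{HRR26}. They extend this hierarchy to the entropy measures studied since, and show that the dictionary of \citet{BCDI07} sorts in time $O(n+\log\Reg)$. For permutations, they also give a simple randomized algorithm with this bound, and identify the bound, up to constant factors, with the weight of a minimum spanning tree of the points $z_i$ under logarithmic edge lengths. The idea that an item is cheap to insert when it has a neighbor in both index and rank comes from this line of work. The time bound in Corollary~\ref{cor:hoover} can also be obtained by combining our coloring argument with their bound for partitions into monotone subsequences.

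Those results cover a list of specific measures, up to constant factors. Ours cover all measures satisfying an axiom, and determine the leading constant. Sharp constants were known for individual measures. For instance, \citet{EF08} sort with $n\log(1+D/n)+O(n)$ comparisons when there are $D$ inversions. In expectation, this is a special case of Theorem~\ref{thm:main}.

\paragraph{Sorting Restricted Sets of Permutations.}
The algorithm of \citet{Fre76} is optimal up to $O(n)$ comparisons for any set of orders, but it must know the set and is not efficient in general. \citet{Opl24} sorts inputs avoiding an unknown fixed pattern in linear time, with a dependence on the pattern that is optimal up to a constant factor. The principle that a well-spread point set contains many distinct patterns appears in \citet{Cib09} and \citet{BHT18}, and Lemma~\ref{lem:split} is in the same spirit.

\section{Sorting with Positional Predictions}\label{sec:algo}

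Isolation Sort recursively sorts a random half of the items, and uses the plot of this sample to guess where the other items belong. An item $i$ should lie within distance about $r_i$ of the sample. We spend $\log r_i$ comparisons on finding the right region, and $\log r_i$ more on searching inside it.

The difficulty is that $r_i$ is unknown, and that only $O(1)$ further comparisons per item are available. We address this by pruning a quadtree of the sample to linear size and searching its scales from fine to coarse, with one comparison per scale. The ingredients are classical: repeated sampling as in skip lists \citep{Pug90}, randomly shifted quadtrees \citep{Aro98}, and fractional cascading \citep{CG86}.

\subsection{Algorithm}

Algorithm~\ref{alg:iso} is first called with $S=[n]$. Consider a call on a set $S$ of $m\ge1$ items, given in predicted order, and suppose that its sample $S'$ has been sorted.

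\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Isolation Sort}\label{alg:iso}
\KwIn{a set $S\subseteq[n]$, listed in predicted order}
\lIf{$S=\emptyset$}{\Return the empty list}
Form $S'$ by keeping each $i\in S$ independently with probability $1/2$\;
Sort $S'$ recursively\;
Draw the shifts $\xi,\zeta$, and compute the active cells and the lists $L_J$\;
\For{$i\in S\setminus S'$}{
  $J\gets\{x_i\}$, and locate $y_i$ in $L_J$ by a linear scan\;
  \While{$(x_i,y_i)$ lies in no active cell over $J$}{
    $J\gets$ parent of $J$, and locate $y_i$ in $L_J$ with at most one comparison\;
  }
  Determine $y_i$ by binary search within the active cell\;
}
Sort the items in each gap of $S'$ by insertion sort\label{ln:gaps}\;
\Return the items of $S'$ and the sorted gaps, in order\;
\end{algorithm}

\paragraph{Coordinates.}
Let $H=\lceil\log m\rceil+1$, and draw $\xi,\zeta$ independently and uniformly from $\{0,\dots,2^{H-1}-1\}$. For $i\in S$, set
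\[
x_i:=\xi+|\{j\in S\colon j<i\}|,\qquad y_i:=\zeta+|\{j\in S'\colon a_j<a_i\}|.
\]
These points lie in $\{0,\dots,2^H-1\}^2$, and they satisfy
\begin{equation}\label{eq:contract}
\|(x_i,y_i)-(x_j,y_j)\|\le\|z_i-z_j\|\qquad\text{for all }i,j\in S.
\end{equation}
All coordinates are known except $y_i$ for $i\in S\setminus S'$, which specifies the gap of $S'$ containing $a_i$. For an integer $\theta$, the test ``$\theta\le y_i$'' takes at most one comparison. If $1\le\theta-\zeta\le|S'|$, we compare $a_i$ with the $(\theta-\zeta)$th smallest sampled item, and otherwise the answer is known.

\paragraph{Active Cells.}
A \emph{dyadic interval} of height $h\le H$ is a set $\{k2^h,\dots,(k+1)2^h-1\}$ with $0\le k<2^{H-h}$. A \emph{cell} of height $h$ is a product $J\times K$ of two such intervals, and we say that it lies \emph{over} $J$. Under inclusion, the intervals form a binary tree and the cells form a quadtree. The \emph{weight} $w(C)$ of a cell $C$ is the number of $i\in S'$ with $(x_i,y_i)\in C$.

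The root cell is \emph{active}. A cell of height $h<H$ is \emph{active} if, for every $d\ge0$ with $h+d<H$, the cell of height $h+d$ containing it has weight at least $2^{d/16}$. Thus every active cell other than the root has positive weight, and all ancestors of an active cell are active. For $i\in S$, let $h_i$ be the height of the smallest active cell containing $(x_i,y_i)$.

\paragraph{Search Lists.}
For each dyadic interval $J$ we build a sorted list $L_J$ of distinct integers, starting from the root. It consists of
\begin{itemize}
\item the boundaries $\min K$ and $\max K+1$ of every active cell $J\times K$, and
\item the entries in even positions of the list of the parent of $J$, if $J$ has a parent.
\end{itemize}
To \emph{locate} $y_i$ in a list is to determine how many of its entries are at most $y_i$.

By the first kind of entry, the location of $y_i$ in $L_J$ determines which active cell over $J$, if any, contains $(x_i,y_i)$. By the second kind, it determines the number $k$ of even-position entries of the parent list that are at most $y_i$. Only entry $2k+1$ of the parent list then remains undecided, so one test locates $y_i$ there. We store the cell and the number $k$ with each possible location in $L_J$.

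The while-loop stops at height $h_i$, and the binary search finds $y_i$ exactly. Hence the output is always correct.

\subsection{Complexity Analysis}

We first bound the cost of one call in terms of the heights $h_i$, and then relate $h_i$ to the isolation $r_i$.

\begin{lem}\label{lem:active}
There are $O(m)$ active cells, and the sum of their heights is $O(m+\sum_{i\in S'}h_i)$.
\end{lem}
\begin{proof}
The root has height $O(m)$, so consider only the other active cells. Fix $i\in S'$ and an integer $b\ge0$. Suppose that an active cell containing $(x_i,y_i)$ has weight in $[2^b,2^{b+1})$ and height $h_i+d$. Since the cell of height $h_i$ is active, $2^{d/16}<2^{b+1}$, and so $0\le d<16(b+1)$. There are therefore at most $16(b+1)$ such cells.

Let each active cell $C$ charge $1/w(C)$ to each of its sampled points. Point $i$ receives at most $\sum_{b\ge0}16(b+1)2^{-b}=64$, which proves the first claim. If each charge is multiplied by the height of the cell, point $i$ receives at most
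\[
\sum_{b\ge0}16(b+1)2^{-b}\big(h_i+16(b+1)\big)=O(h_i+1).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:call}
Excluding the recursion and line~\ref{ln:gaps}, a call makes at most $O(m)+2\sum_{i\in S\setminus S'}h_i$ comparisons and takes $O(m+\sum_{i\in S}h_i)$ time.
\end{lem}
\begin{proof}
Let $A_h$ be the number of active cells of height $h$, and let $T_h$ be the total length of the lists at height $h$, with $T_{H+1}=0$. Each list passes at most half of its entries to each of its two children. Hence $T_h\le2A_h+T_{h+1}$, and so $T_h\le2\sum_{g\ge h}A_g$. Lemma~\ref{lem:active} gives
\begin{equation}\label{eq:lists}
T_0=O(m)\qquad\text{and}\qquad\sum_hT_h\le2\sum_g(g+1)A_g=O\Big(m+\sum_{i\in S'}h_i\Big).
\end{equation}
The values $x_i$ are distinct, so all initial scans together make at most $T_0$ comparisons. Item $i$ then makes at most $h_i$ comparisons in the while-loop, and at most $h_i$ in the binary search among $2^{h_i}$ values. Each step takes constant time.

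It remains to build the structure. An inactive cell containing a sampled point $i$ has height below $h_i$. By Lemma~\ref{lem:active}, there are thus $O(m+\sum_{i\in S'}h_i)$ cells of positive weight. We compute these cells and their weights bottom-up. To obtain height $h$, we halve the indices of the cells of height $h-1$, radix sort them, and merge duplicates. This takes time linear in their number plus $2^{H-h}$, and it lists the cells over each interval in increasing order.

A non-root cell $C$ of positive weight is active exactly when its height is at least $\operatorname{height}(C')-\lfloor16\log w(C')\rfloor$ for every non-root cell $C'\supseteq C$. One top-down pass decides this for all cells, using a table of $\lfloor16\log w\rfloor$ for $w\le m$ that takes $O(m)$ time to compute. Finally, we build the $O(m)$ lists and their stored information by merging, which takes time $O(m+\sum_hT_h)$. The claim follows from \eqref{eq:lists}.
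\end{proof}

Let $S_s$ be the input at recursion depth $s$, so $S_0=[n]$, and let $\ell_i$ be the largest $s$ with $i\in S_s$. The variables $\ell_i$ are independent, and $\P[\ell_i\ge s]=2^{-s}$. For $s\le\ell_i$, write $h_i^{(s)}$ for the value of $h_i$ at depth $s$.

\begin{lem}\label{lem:height}
For all $i$ and all $\ell\ge s\ge0$, we have $\E[h_i^{(s)}\mid\ell_i=\ell]\le\log r_i+16s+O(1)$.
\end{lem}
\begin{proof}
All probabilities are conditioned on $\ell_i=\ell$. Distances are integers, so $N_i(t)=N_i(\lceil t\rceil)$, and the definition of $r_i$ gives
\begin{equation}\label{eq:growth}
N_i(t)\ge(t/r_i)^{1/4}\qquad\text{for all real }t\in(0,n].
\end{equation}
For an integer $u\ge16(s+3)$, put $g=\lceil\log r_i\rceil+u$ and $t=r_i2^{u/2-2}\le2^{g-u/2-2}$. We consider only those $u$ with $2^g<2n$. They include all $u$ with $g<H$, and they satisfy $t\le n$. Call $u$ \emph{bad} if one of the following occurs at depth $s$:
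\begin{enumerate}
\item[(i)] $g<H$, and the cell of height $g$ containing $(x_i,y_i)$ misses some integer point at distance less than $t$ from $(x_i,y_i)$;
\item[(ii)] fewer than $2^{u/16}$ items $j\ne i$ with $\|z_j-z_i\|<t$ belong to $S_{s+1}$.
\end{enumerate}

Given $S_s$ and $S_{s+1}$, if $g<H$, then both $x_i$ and $y_i$ are uniform modulo $2^g$. In each coordinate, at most $2t$ residues cause (i). So (i) has probability at most $4t/2^g\le2^{-u/2}$.

By \eqref{eq:growth}, at least $2^{u/8-1/2}-1\ge2^{u/8-1}$ items $j\ne i$ satisfy $\|z_j-z_i\|<t$. Each belongs to $S_{s+1}$ independently with probability $2^{-s-1}$. The count in (ii) is therefore binomial with mean $\mu\ge2^{u/8-s-2}\ge2\cdot2^{u/16}$. By Chebyshev's inequality, (ii) has probability at most $4/\mu\le2\cdot2^{-u/16}$. Altogether, $u$ is bad with probability at most $3\cdot2^{-u/16}$.

If $u$ is not bad and $g<H$, then by \eqref{eq:contract} the cell of height $g$ containing $(x_i,y_i)$ has weight at least $2^{u/16}$. Now fix an integer $u_0\ge16(s+3)$, let $h=\lceil\log r_i\rceil+u_0$, and suppose that no $u\ge u_0$ is bad. Then either $h\ge H$, or the cell of height $h$ containing $(x_i,y_i)$ is active. In both cases $h_i^{(s)}\le h$. Consequently,
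\[
\P\big[h_i^{(s)}>\lceil\log r_i\rceil+u_0\big]\le\sum_{u\ge u_0}3\cdot2^{-u/16}=O(2^{-u_0/16}).
\]
Summing this tail bound over $u_0\ge16(s+3)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolation}(a)]
Consider line~\ref{ln:gaps}. Two items whose ranks within $S$ differ by $d$ lie in a common gap with probability $2^{-d-1}$, since they and the items between them must all be unsampled. The expected number of such pairs is at most $|S|/2$, so this line has expected cost $O(|S|)$.

We have $\E[\sum_s|S_s|]=2n$ and $\E[\ell_i]=1$. Item $i$ is searched for only at depth $\ell_i$. By Lemmas~\ref{lem:call} and~\ref{lem:height}, the expected number of comparisons is at most
\[
O(n)+2\sum_i\E\big[h_i^{(\ell_i)}\big]\le O(n)+2\sum_i\big(\log r_i+16\,\E[\ell_i]+O(1)\big)=\Lambda(\pi)+O(n).
\]
By the same lemmas, the expected time is
\[
O\Big(n+\sum_i\sum_{s\ge0}2^{-s}(\log r_i+s+1)\Big)=O(\Lambda(\pi)+n).\qedhere
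\]
\end{proof}

\section{Lower Bounds on Comparison Complexity}

We now show that $\Lambda(\pi)$ is unavoidable. Since the measure is arbitrary, the hard instances must be built from $\pi$ itself. The idea is that an isolated point can be moved in about $r_i^2$ ways without creating a new mistake, once the whole plot has been squeezed towards the diagonal.

\subsection{Counting Tools}

For each $i$, fix $t_i\in[n]$ attaining the maximum in the definition of $r_i$, and let $b_i=\lfloor\log N_i(t_i)\rfloor$. Then
\begin{equation}\label{eq:ti}
\log t_i\ge\log r_i+4b_i.
\end{equation}
Call $P\subseteq[n]$ \emph{separated} if $\|z_i-z_j\|\ge\max\{t_i,t_j\}$ for all distinct $i,j\in P$.

\begin{lem}\label{lem:partition}
For each $b\ge0$, the set $\{i\colon b_i=b\}$ can be partitioned into at most $2^{b+2}$ separated sets.
\end{lem}
\begin{proof}
Join two items $i,j$ of this set if $\|z_i-z_j\|<\max\{t_i,t_j\}$. Each $i$ has fewer than $2^{b+1}$ items at distance less than $t_i$. Hence every subgraph has average degree below $2^{b+2}$, and greedy coloring in a suitable order uses at most $2^{b+2}$ colors. The color classes are separated.
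\end{proof}

We will count point sets and then pass to permutations. A permutation $\sigma$ of $[m]$ is a \emph{pattern} of an $m$-point set if the points can be numbered $q_1,\dots,q_m$ so that the first coordinate is nondecreasing along $q_1,\dots,q_m$ and the second is nondecreasing along $q_{\sigma^{-1}(1)},\dots,q_{\sigma^{-1}(m)}$. Every point set has at least one pattern.

\begin{lem}\label{lem:pattern}
A permutation of $[m]$ is a pattern of at most $(e(L+m)/m)^{2m}$ subsets of $[L]^2$.
\end{lem}
\begin{proof}
The point $q_k$ has the $k$th smallest first coordinate and the $\sigma(k)$th smallest second coordinate. So the set is determined by $\sigma$ and the two multisets of coordinates. Each multiset has $\binom{L+m-1}{m}\le(e(L+m)/m)^m$ possible values.
\end{proof}

We also use Gibbs' inequality. If $\mathcal P$ is a partition of $[n]$ into nonempty sets, and the positive numbers $\omega_P$ sum to at most $1$, then
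\begin{equation}\label{eq:gibbs}
\sum_{P\in\mathcal P}|P|\log\frac n{|P|}\le\sum_{P\in\mathcal P}|P|\log\frac1{\omega_P}.
\end{equation}

\subsection{Optimality for Monotone Measures}

\begin{lem}\label{lem:jitter}
If $P$ is separated and $|P|=m\ge1$, then at least $\big(\frac m{8en}\big)^{2m}\prod_{i\in P}t_i^2$ permutations $\sigma$ of $[m]$ satisfy $G(\sigma)\preceq G(\pi[P])$.
\end{lem}
\begin{proof}
For each $i\in P$, choose offsets $u_i,v_i\in\{0,\dots,t_i-1\}$ and define
\[
X_i:=4i+2\pi(i)+u_i,\qquad Y_i:=2i+4\pi(i)+v_i .
\]
These coordinates lie in $[7n]$. Take $i<j$ in $P$ and let $\delta=\|z_i-z_j\|$. Since $P$ is separated, $|u_i-u_j|<\delta$ and $|v_i-v_j|<\delta$.

If $\pi(i)<\pi(j)$, then $X_j-X_i>2\delta-\delta>0$, and likewise $Y_j-Y_i>0$. So the two points are not inverted in any pattern of the new point set.

If $\pi(i)>\pi(j)$, then $G(\pi)$ contains the arc $i\to j$, and
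\[
(X_j-X_i)-(Y_j-Y_i)>2(j-i)+2(\pi(i)-\pi(j))-2\delta\ge0.
\]
Hence we cannot have both $X_j\le X_i$ and $Y_j\ge Y_i$, so no pattern has the reverse arc $j\to i$.

Thus every pattern $\sigma$ of $\{(X_i,Y_i)\colon i\in P\}$ satisfies $G(\sigma)\preceq G(\pi[P])$. The two cases also show that $(X_i,Y_i)\ne(X_j,Y_j)$ for all values of the offsets. The squares of possible positions of different items are therefore disjoint, and the $\prod_{i\in P}t_i^2$ choices of offsets give distinct $m$-point sets. Lemma~\ref{lem:pattern} with $L=7n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolation}(b)]
Let $\mathcal P$ be the partition of $[n]$ given by Lemma~\ref{lem:partition}. Give each part with parameter $b$ the weight $\omega_P=2^{-2b-3}$. These weights sum to at most $\sum_{b\ge0}2^{-b-1}=1$.

For each part, choose a permutation from Lemma~\ref{lem:jitter}, and take their direct sum in a fixed order of the parts. Different choices give different permutations $\sigma$ of $[n]$. A direct sum has no arcs between its summands, so $G(\sigma)\preceq G(\pi)$. By \eqref{eq:gibbs} and \eqref{eq:ti}, the logarithm of the number of choices is at least
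\begin{align*}
2\sum_i\log t_i-2\sum_{P\in\mathcal P}|P|\log\frac{8en}{|P|}
&\ge2\sum_i(\log t_i-2b_i-3)-2n\log(8e)\\
&\ge\Lambda(\pi)-15n.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of the last claim of Theorem~\ref{thm:isolation}]
Let $M$ be monotone, and let $\sigma$ be a permutation of $[n]$ with $M(\sigma)\le M(\pi)$. Every $\tau$ with $G(\tau)\preceq G(\sigma)$ has $M(\tau)\le M(\pi)$. Theorem~\ref{thm:isolation}(b) and \eqref{eq:opt} therefore give
\[
\OPT_M(\pi)\ge\Lambda(\sigma)-15n.
\]
Taking $\sigma=\pi$, Theorem~\ref{thm:main} follows from Theorem~\ref{thm:isolation}(a) and $\OPT_M(\pi)\ge n-1$. Since Isolation Sort is itself a candidate in the definition of $\OPT_M$, we also have $\OPT_M(\pi)\le\max_\sigma\Lambda(\sigma)+O(n)$.
\end{proof}

To apply Theorem~\ref{thm:main} to a particular measure, it suffices to count permutations. The following standard observation is useful for this. If $G(\pi)$ is properly colored, then each color class is an increasing subsequence. So $\pi$ is determined by the sequence of colors in predicted order together with the sequence of colors in true order. A permutation without a decreasing subsequence of length $k$ has a proper coloring with fewer than $k$ colors, namely by the length of the longest decreasing subsequence ending at each item. Hence
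\begin{equation}\label{eq:lds}
\text{at most $k^{2n}$ permutations of $[n]$ have no decreasing subsequence of length $k$.}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:hoover}]
Let $M(\pi)$ be the minimum of $\sum_i\log(c(i)+1)$ over all proper colorings $c$ of $G(\pi)$ by positive integers. This measure is monotone. Since $\sum_{c\ge1}(c+1)^{-2}<1$, at most $2^{2U}$ color sequences of length $n$ satisfy $\sum_i\log(c(i)+1)\le U$. So at most $2^{4U}$ permutations have measure at most $U$, and $\OPT_M(\pi)\le4M(\pi)+3n$.

To bound $M(\pi)$, we use three proper colorings by nonnegative integers. Let $\alpha_i$ and $\beta_i$ be the numbers of arcs on longest directed paths of $G(\pi)$ ending and starting at $i$, respectively. As $G(\pi)$ is transitive, $\alpha_i\le\eta_i^l$ and $\beta_i\le\eta_i^r$. Next, adjacent items satisfy $|p(i)-p(j)|\le\eta_i^\Delta+\eta_j^\Delta$. So $i$ has at most $4\eta_i^\Delta$ neighbors $j$ with $\eta_j^\Delta\le\eta_i^\Delta$, and greedy coloring in order of nondecreasing displacement gives colors $\gamma_i\le4\eta_i^\Delta$.

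Now let $c(i)=\min\{3\alpha_i+1,\,3\beta_i+2,\,3\gamma_i+3\}$. This coloring is proper, because $c(i)\bmod3$ tells which of the three colorings was used. It satisfies $c(i)\le12\min\{\eta_i^\Delta,\eta_i^l,\eta_i^r\}+3$, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{Optimality for Split-Monotone Measures}

Under the weaker axiom, points can no longer be moved. We can still distribute them among parts, and this recovers half of the total isolation.

\begin{lem}\label{lem:split}
Let $\lambda=\Lambda(\pi)/(2n)$. Then $\pi$ has at least $2^{n(\lambda-4\log(2+\lambda)-14)}$ distinct splittings.
\end{lem}
\begin{proof}
Refine the partition of Lemma~\ref{lem:partition} by the value of $\lfloor\log r_i\rfloor$. Consider a part $P$ of size $m$ on which $b_i=b$ and $\lfloor\log r_i\rfloor=j$. Put $t=2^{j+4b}$ and $c=\lceil n/t\rceil$. By \eqref{eq:ti}, $t\le t_i\le n$ for all $i\in P$, so $tc\le2n$. Since $P$ is separated, the pairs $(\lceil i/t\rceil,\lceil\pi(i)/t\rceil)\in[c]^2$ are distinct for $i\in P$.

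For a map $g\colon P\to[t]$, define
\[
X_i:=(g(i)-1)c+\lceil i/t\rceil,\qquad Y_i:=(g(i)-1)c+\lceil\pi(i)/t\rceil .
\]
The point $(X_i,Y_i)\in[2n]^2$ determines both $g(i)$ and $i$. So the $t^m$ maps $g$ give distinct $m$-point sets. The splitting $\pi[g^{-1}(1)]\oplus\dots\oplus\pi[g^{-1}(t)]$, with empty summands omitted, is a pattern of the set given by $g$. By Lemma~\ref{lem:pattern}, $\pi[P]$ has at least $t^m(m/(3en))^{2m}$ distinct splittings.

Taking direct sums over all parts in a fixed order gives distinct splittings of $\pi$. Apply \eqref{eq:gibbs} with the weights $\omega_P=2^{-2b-3}/((j+1)(j+2))$, which sum to at most $1$. In the resulting lower bound on the logarithm of the number of splittings, item $i$ contributes
\[
j+4b-2\log(3e)-2(2b+3)-2\log\big((j+1)(j+2)\big)\ \ge\ \log r_i-4\log(2+\log r_i)-14.
\]
The average of $\log r_i$ is $\lambda$, so the lemma follows by concavity of the logarithm.
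\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $q=\OPT_M(\pi)/n$, and note that $q\ge1/2$. Every splitting of $\pi$ has measure at most $M(\pi)$. Lemma~\ref{lem:split} and \eqref{eq:opt} give $\lambda\le q+4\log(2+\lambda)+14$. Since $4\log(2+\lambda)\le\lambda/2+O(1)$, we obtain $\lambda=O(q)$. Substituting this back gives $\lambda\le q+O(\log(2+q))$. Both upper bounds now follow from Theorem~\ref{thm:isolation}(a).

For the converse, choose $\pi$ on which the given algorithm makes at least $\log n!$ expected comparisons. Let $M(\sigma)=0$ if $\sigma$ is a splitting of $\pi$, and $M(\sigma)=1$ otherwise. A splitting of a splitting of $\pi$ is again a splitting of $\pi$, so $M$ is split-monotone, and $M(\pi)=0$.

There are fewer than $2^n$ sequences of part sizes. For a part $P$ of size $m$, the number of possible permutations $\pi[P]$ is at most
\[
\min\Big\{m!,\binom nm\Big\}\le\sqrt{m!\binom nm}\le n^{m/2}.
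\]
Hence $\pi$ has at most $2^nn^{n/2}$ splittings. To save the factor $2^n$, note that a permutation has a unique decomposition as a direct sum of indecomposable permutations, and that the bound $\binom{n}{m}$ can be sharpened by choosing the parts one after another. More simply, the number of ordered partitions with part sizes $m_1,\dots,m_k$ is $n!/\prod_a m_a!$, while the number of direct sums with these sizes is $\prod_a m_a!$. The smaller of the two is at most $\sqrt{n!}$. Since $n!\le((n+1)/2)^n\le e\,(n/2)^n$, there are at most $2^{n-1}\sqrt{n!}\le2^{n/2}n^{n/2}$ splittings.

It remains to sort them within the stated bound. Run the comparison tree of \citet{Fre76} in its original form, which inserts the items one at a time into a sorted list, using at most $\log|\Gamma|+2n$ comparisons on the members of $\Gamma$. For completeness, here is an always-correct version. When inserting the $k$th item, give each of the $k$ gaps the weight $\frac34 f+\frac1{4k}$, where $f$ is the fraction of the orders of $\Gamma$ consistent with the list so far that put the item in this gap (take $f=1/k$ if none is consistent). An alphabetic code \citep{GM59} finds a gap of weight $w$ with at most $\log(1/w)+2$ comparisons. For a member of $\Gamma$, the fractions $f$ multiply to $1/|\Gamma|$, so the total is at most $\log|\Gamma|+(2+\log\frac43)n\le\log|\Gamma|+\frac52n$. Taking $\Gamma$ to be the set of splittings gives $\OPT_M(\pi)\le\frac12n\log n+3n$.
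\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
By \citet[Theorem~2]{HRR26}, the algorithm takes time $O(n+\log\Reg(\pi))$. Here $\Reg(\pi)=\prod_{i\ge2}\min_{j<i}(i-j)\rho_{ij}$, where $\rho_{ij}$ is the absolute difference of the ranks of $a_i$ and $a_j$ among $a_1,\dots,a_i$. With $d_i=\min_{j<i}\|z_i-z_j\|$, we have $\Reg(\pi)\le\prod_{i\ge2}d_i^2$.

The sum $\sum_{i\ge2}\lfloor\log d_i\rfloor$ counts the pairs $(i,g)$ with $g\ge1$ and $2^g\le d_i$. At most $\Lambda(\pi)+n$ of these pairs have $2^{g-1}<r_i^2$. Each remaining pair has $N_i(2^{g-1})\ge2^{(g-1)/8}$ by \eqref{eq:growth}. For fixed $g$, the points with $d_i\ge2^g$ are at mutual distance at least $2^g$, so their open balls of radius $2^{g-1}$ are disjoint. Hence at most $\sum_{g\ge1}n2^{-(g-1)/8}=O(n)$ pairs remain. The time is therefore $O(\Lambda(\pi)+n)$, and the proof of Theorem~\ref{thm:split} shows that this is $O(\OPT_M(\pi))$.
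\end{proof}

\section{Sorting with Dirty Comparisons}

A dirty comparator can have an arbitrary underlying error graph. A typical such graph carries so much information that a measure tailored to it nearly determines the true order. Both parts of Theorem~\ref{thm:dirty} use the following observation: for a fixed comparator, if two orders disagree on a pair, then that pair is a mistake with respect to one of them. Below, edges and cliques refer to error graphs with directions ignored.

\begin{proof}[Proof of Theorem~\ref{thm:dirty}, lower bound]
Let $k=\lceil45\log n\rceil+1$. Call a graph on $[n]$ \emph{generic} if, for any two sequences $u_1,\dots,u_k$ and $v_1,\dots,v_k$, each consisting of distinct vertices, there are indices $a<b$ such that neither $u_au_b$ nor $v_av_b$ is an edge.

Choose the comparator and the true order independently and uniformly. Each pair is then an edge of the error graph independently with probability $1/2$. Fix the two sequences. An index pair $\{a,b\}$ involves at most two potential edges, and shares one with at most two other index pairs. So we can select $k(k-1)/6$ or more index pairs that involve disjoint sets of potential edges. Independently, each has the required property with probability at least $1/4$. The error graph therefore fails to be generic with probability at most
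\[
n^{2k}(3/4)^{k(k-1)/6}\le n^{2k}n^{-3k}\le\tfrac12 .
\]
Hence, for some comparator, at least $n!/2$ true orders give a generic error graph. On one of these instances $I$, the algorithm makes at least $\log(n!/2)$ expected clean comparisons.

Let $M=M_{G(I)}$. Fix any comparator and two orders that both have measure $0$, together with embeddings of their error graphs into $G(I)$. If the orders were opposite on some $k$ items, each pair of these items would be an edge of one of the two error graphs. The images of the $k$ items under the two embeddings would then contradict genericity. Fixing one order and applying \eqref{eq:lds}, we get $B_M(I)\le k^{2n}$. By \eqref{eq:opt}, $\OPT_M(I)=O(n\log\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dirty}, upper bound]
Assume that $n$ is large, and let $k=\lceil\sqrt{\log n}\,\rceil$. The algorithm reads the whole comparator. Let $\Gamma_z$ be the set of orders whose error graph has no $k$-clique after deleting some set of at most $z$ items.

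To bound $|\Gamma_z|$, choose the deleted set and the ranks of its items, in at most $2^nn^z$ ways. Consider two orders of the remaining items whose error graphs have no $k$-clique. They cannot be opposite on $4^k$ items, because every $2$-coloring of the pairs of $4^k$ items has a monochromatic $k$-clique, by Ramsey's theorem. Using \eqref{eq:lds}, we obtain
\[
\log|\Gamma_z|\le n+z\log n+4kn.
\]
The algorithm tries $z=2^j\lceil n/\log n\rceil$ for $j=0,1,\dots$. Each time it runs Fredman's tree for $\Gamma_z$, verifies the result, and stops if it is correct.

Take a maximal family of disjoint $k$-cliques in $G(I)$, covering $z^*$ items. The true order lies in $\Gamma_z$ for all $z\ge z^*$. So there are $O(\log\log n)$ attempts, and they make $O(z^*\log n+kn\log\log n)$ clean comparisons in total.

On the other hand, $G(I)$ is acyclic, so each of these cliques is a transitive tournament. Take a transitive comparator, and let the true order permute each of $z^*/k$ disjoint blocks of $k$ consecutive items arbitrarily. All these instances $I'$ satisfy $G(I')\preceq G(I)$. For every monotone $M$, \eqref{eq:opt} gives
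\[
\OPT_M(I)\ge\max\{n-1,\ (z^*/k)\log k!\}=\Omega(n+z^*\log\log n).
\]
As $k\log\log n=O(\log n/\log\log n)$, the claimed ratio follows.
\end{proof}

\section{Limitations and Future Work}

Isolation Sort is randomized. Corollary~\ref{cor:det} gives the optimal running time deterministically, but we do not know an efficient deterministic algorithm with $\OPT+O(n)$ comparisons. The constant in our additive term is large, and we have not evaluated the algorithm experimentally.

Our axioms exclude some classical measures. For example, the number of runs can increase under splitting, since $2143$ is a splitting of $3412$. The optimality theorems make no claim about such measures, and we do not claim that Isolation Sort meets the bound $O(n+\log\Reg)$.

For dirty comparisons, the upper bound in Theorem~\ref{thm:dirty} is only information-theoretic. Between one positional prediction and an arbitrary dirty comparator lies the setting of $d$ positional predictions, with measures that depend on all $d$ error graphs. Determining the cost of not knowing the measure in that setting is an open problem.

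\end{document}
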